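# OUTLIER TOLERANCE OF RECURSIVE PREDICTORS WITH A FIXED NUMBER OF REGISTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive relative regression predictor keeps two real numbers in memory. It withstands any number of large outliers but not a single small one. We determine how many outliers of each kind can be tolerated by any recursive estimator that keeps a fixed number $k\ge2$ of real numbers. The estimators are deterministic, may know the sample size $n$ and may use finite counters freely. Their update rules are o-minimal, which covers arithmetic, comparisons, exponentials and logarithms. Tolerance is required for every positive sample, in every order of arrival. The largest number of outliers tolerated on both sides has exact order $n^{j/(j+1)}$ if $k=2j$, and $(n\log n)^{j/(j+1)}$ if $k=2j+1$. For $0<\alpha,\beta<1$, tolerating of the order of $n^\alpha$ small and $n^\beta$ large outliers takes exactly $\lceil\alpha/(1-\beta)\rceil+\lceil\beta/(1-\alpha)\rceil$ registers. If a small fixed fraction of large outliers must be tolerated, the number of small ones has exact order $(\log n)^{k-2}$.

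2020 *Mathematics Subject Classification.* Primary 62G35; Secondary 62G08, 62L12, 68W27.

*Key words and phrases.* Recursive estimation, relative regression, aberrant values, tolerance, breakdown point.

## 1. Introduction

Kernel regression predicts a response from a covariate without a parametric model. When the data arrive one at a time and are not stored, the predictor should be updated from a few numbers, and a few aberrant values should not ruin it. This paper measures how far these two requirements are compatible.

Let $(T_i,Y_i)$ be copies of a pair $(T,Y)$ with $Y>0$. Park and Stefanski (1998) [16] showed that the mean squared relative error is minimized by
$$r(t)=\frac{r_1(t)}{r_2(t)},\qquad r_\nu(t)=E(Y^{-\nu}\mid T=t),$$
and Jones et al. (2008) [10] studied its kernel estimator. Using the recursive weights of Amiri (2010) [1], Lessak, Mezhoud and Mohdeb (2025) [12] proposed
$$\widehat r_n(t)=\frac{\sum_{i=1}^n w_iY_i^{-1}}{\sum_{i=1}^n w_iY_i^{-2}},\qquad w_i=h_i^{-l}K\Big(\frac{t-T_i}{h_i}\Big),\tag{1.1}$$
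in order to combine recursive updating with resistance to outliers. They give its almost complete rate of convergence and support its resistance by simulations.

Fix the design and the point $t$. Until Section 3, we keep only the observations with $w_i>0$ and let $n$ be their number. If $Y_{(1)}\le\dots\le Y_{(n)}$ are the ordered responses, then
$$Y_{(1)}\le\widehat r_n(t)\le\frac{\sum_i w_i}{\min_i w_i}\,Y_{(1)}.$$
So large outliers cannot send (1.1) to infinity, whereas one small outlier sends it to zero. We say that an estimator $\widehat r_n$ *tolerates* $(a,b)$ if there is a finite $\Lambda\ge1$, possibly depending on $n$, such that
$$\Lambda^{-1}Y_{(a+1)}\le\widehat r_n\le\Lambda Y_{(n-b)}\qquad\text{for all }(Y_1,\dots,Y_n)\in(0,\infty)^n.\tag{1.2}$$
Thus $a$ small and $b$ large outliers cannot move it away from the range of the other responses by more than a bounded factor. For $\Lambda=1$ this is the tolerance of Hodges (1967) [9], the forerunner of the breakdown point [5]. The estimator (1.1) tolerates $(0,n-1)$ but not $(1,0)$.

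Robust estimation in one pass has been studied mostly with storage that grows with $n$. Munro and Paterson (1980) [15] showed that the exact median needs linear storage. The remedian of Rousseeuw and Bassett (1990) [17] uses logarithmic storage. Greenwald and Khanna (2001) [7] approximate the median within $\varepsilon n$ ranks by storing $O(\varepsilon^{-1}\log\varepsilon n)$ observations, and Cormode and Veselý (2020) [4] proved this optimal among deterministic comparison algorithms for small $\varepsilon$. The closest work to ours is by Lenz (2006) [11], who showed that a bounded number of stored observations suffices to find one at distance of order $n^{1-\varepsilon}$ from both ends of the sample. These results do not determine the best tolerance of a recursion of given dimension.

Our objective is to find this tolerance for every fixed number $k\ge2$ of real registers, among deterministic recursions with o-minimal updates and known $n$. We obtain its exact order when $a=b$, the trade-off between the exponents of $a$ and $b$, and the exact order of $a$ when $b$ is a small fixed fraction of $n$. The attainability of $n^{j/(j+1)}$ with $2j$ registers is a result of the type of [11], and we claim no novelty for it. The main contributions are the matching impossibility results, the logarithmic gain of an odd register, and the asymmetric trade-offs.

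Section 2 gives the assumptions, the theorems and their proofs. Section 3 applies them to relative regression, and Section 4 concludes.

## 2. Main results

A *recursion with $k$ registers* is an estimator satisfying the following assumptions.

**[A1]** Starting from a fixed initial state,
$$(\sigma_i,Z_i)=F_i(\sigma_{i-1},Z_{i-1},Y_i),\quad 1\le i\le n,\qquad \widehat r_n=G(\sigma_n,Z_n),$$
where $Z_i\in\mathbb R^k$ and $\sigma_i$ belongs to a finite set of any size. The maps are deterministic and may depend in any way on $n$, $t$ and the design.

**[A2]** The maps $F_i$ and $G$ are definable in a common o-minimal structure on the real field.

**Remark 2.1.**

- Assumption [A2] allows all maps built from finitely many arithmetic operations, comparisons, real powers, exponentials and logarithms [6]. The estimator (1.1) is a recursion with two registers.
- Some such assumption is necessary, since interleaving digits stores the whole sample in one real number. On a bounded set of integers, bit manipulations also beat comparisons [8].
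- The variable $\sigma_i$ holds counters and is not charged. Our constructions need only $O_k(1)$ counters of $O(\log n)$ bits, and they are scale equivariant.
- Like the breakdown point, (1.2) is a worst-case requirement. Much more is possible for data in random order [13].

Non-integer values of $a$ and $b$ are rounded down. Let $a_k(n)$ be the largest $a$ such that some recursion with $k$ registers tolerates $(a,a)$.

**Theorem 2.2.** *For every fixed $j\ge1$, as $n\to\infty$,*
$$a_{2j}(n)\asymp n^{\frac j{j+1}},\qquad a_{2j+1}(n)\asymp(n\log n)^{\frac j{j+1}}.$$

**Theorem 2.3.** *Let $0<\alpha,\beta<1$ and*
$$\kappa=\Big\lceil\frac{\alpha}{1-\beta}\Big\rceil+\Big\lceil\frac{\beta}{1-\alpha}\Big\rceil .$$
*There are $c,\delta>0$ such that, for all large $n$, some recursion with $\kappa$ registers tolerates $(cn^\alpha,cn^\beta)$, and no recursion with fewer registers tolerates $(n^{\alpha-\delta},n^{\beta-\delta})$.*

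The third theorem concerns estimators which, like (1.1), withstand a positive fraction of large outliers.

**Theorem 2.4.** *Fix $k\ge2$. For every $\varepsilon>0$ there is $C$ such that, for all large $n$, a recursion with $k$ registers that tolerates $(a,\varepsilon n)$ has $a+1\le C(\log n)^{k-2}$. Conversely, there are $c,\varepsilon_k>0$ such that, for all large $n$, some recursion with $k$ registers tolerates $(a,\varepsilon_kn)$ with $a+1\ge c(\log n)^{k-2}$.*

The proofs rest on four lemmas. Lemma 2.5 reduces the problem to a game. Lemmas 2.6 and 2.7 give strategies for the player who chooses the data, and Lemma 2.8 gives strategies for the estimator.

### 2.1. Reduction to a game

The game is played by Nature and the Statistician on an ordered list of *markers*, initially empty. Each marker carries two integers $L$ and $U$, which are the rank bounds used in [7]. The markers delimit *gaps*, including the two end gaps. A gap has *coordinates* $(\ell,u)$, where $\ell$ is the $L$ of the marker on its left and $u$ is the $U$ of the marker on its right. A missing marker counts as $0$.

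In each round, Nature chooses a gap $(\ell,u)$ and inserts there a marker with $(L,U)=(\ell+1,u+1)$. The value $L$ of every marker to its right, and the value $U$ of every marker to its left, increase by one. The Statistician then deletes markers, keeping at most $k$. Along the list $L$ increases and $U$ decreases, so deletions never increase the coordinates at a given position.

**Lemma 2.5.**

(i) *If the Statistician can force a marker with $L>a$ and $U>b$ within $n$ rounds, then a recursion with $k$ registers tolerates $(a,b)$ with $\Lambda=1$.*

(ii) *If a recursion with $k$ registers tolerates $(a,b)$, then the Statistician can ensure that after round $n$ no gap has both $\ell\le a$ and $u\le b$.*

*Proof.* View the markers as observations, with ties broken by order of arrival. Let $\preceq$ be the partial order generated by the comparisons of each new observation with the markers present when it arrives. By induction on the rounds, a marker $X$ satisfies
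$$L(X)=\#\{i:Y_i\preceq X\},\qquad U(X)=\#\{i:Y_i\succeq X\}.\tag{2.1}$$
For (i), store the markers in the registers and the history of the play in $\sigma_i$. Keep the winning marker once it appears, and output it.

For (ii), we use Ramsey's theorem in the manner of [14]. Let $\chi(Y_1,\dots,Y_n,z)=\mathbf 1\{\widehat r_n>z\}$. There is an infinite set $\mathcal D\subset\{(2\Lambda)^i:i\ge1\}$ such that, for distinct arguments in $\mathcal D$, the value of $\chi$ depends only on their order type. Extend this function of the order type to all tuples of distinct reals. By (1.2),
$$\chi=1\ \text{ if at most $a$ of the $Y_i$ are below $z$},\qquad \chi=0\ \text{ if at most $b$ are above $z$}.\tag{2.2}$$

*Step 1: the markers.* Given a prefix $(Y_1,\dots,Y_\tau)$, call $(Y_{\tau+1},\dots,Y_n,z)$ a completion. Say that $Y_i$, $i\le\tau$, is *essential* if, for some completion, exchanging $Y_i$ with an adjacent entry of the completion changes $\chi$.

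Two completions with the same order type relative to the essential points can be joined by a path on which their entries keep their mutual order and cross only inessential points, one at a time. Hence $\chi$ depends only on the order type of the completion relative to the essential points. Call this function $\chi_\tau$.

A point that is inessential at time $\tau$ remains so later. Moreover, $\chi_\tau$ and the gap in which $Y_{\tau+1}$ falls determine both the new essential points and $\chi_{\tau+1}$. So keeping the essential points is a strategy for the Statistician, provided that there are at most $k$ of them.

*Step 2: their number.* We use the following fact [2, Theorem 2.1 and Lemma 3.1]. If $E\subset\mathbb R^k\times\mathbb R^d$ is definable in an o-minimal structure, any $M$ of its fibres in $\mathbb R^k$ generate a Boolean algebra with $O(M^k)$ atoms. It is stated there for closed $E$, and extends because definable sets are Boolean combinations of closed definable sets.

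Suppose that a prefix has $e$ essential points. Assign to its entries, in their order, blocks of $2M+1$ consecutive elements of $\mathcal D$, with $n+1$ unused elements before each block. Let each essential point take any of the $M$ even positions of its block, and fix the other points in their blocks. This gives $M^e$ prefixes of the same order type.

For each essential $Y_i$, take a completion that witnesses this property. Let the entry adjacent to $Y_i$ run through the $M+1$ odd positions of the block of $Y_i$, and put its other entries outside the blocks. The resulting values of $\chi$ reveal the position of $Y_i$. Thus $e(M+1)$ fixed completions distinguish all $M^e$ prefixes.

For each value of $\sigma_\tau$, each of these completions tests whether $Z_\tau$ lies in a fibre of one definable set. Therefore $M^e=O(M^k)$ as $M\to\infty$, and $e\le k$.

*Step 3: the final position.* All orderings of the sample that extend $\preceq$ produce the same play and the same $\chi_n$, which is constant on each gap. Consider a gap $(\ell,u)$. By (2.1), one such ordering, together with a suitable $z$ in the gap, has exactly $\ell$ observations below $z$. Another has exactly $u$ observations above $z$. By (2.2), we cannot have both $\ell\le a$ and $u\le b$. ∎

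### 2.2. Strategies for Nature

As in [4], Nature repeatedly confines her insertions to one gap. We add a system of prices, which tells her when to leave it.

At the end of a round, Nature chooses the gap of her next insertion, called the *cursor*. We allow her then to *close the left side*. If the cursor has coordinates $(\ell,u)$, this removes the markers on its left from the list, subtracts $\ell$ from each remaining $L$, and adds $\ell$ to a total $\lambda$. Closing the right side is symmetric, with a total $\mu$. The limit $k$ applies only to markers still in the list.

In this subsection, *prices* $x,y$ are powers of two, at least $1$. For $A,B\ge1$, an *$(x,y,A,B)$-strategy* with constant $C\ge1$ is a strategy for an unending play, starting from the empty list, such that:

- **(a)** $x\lambda+y\mu\le C\tau$ at the end of each round $\tau$;
- **(b)** every insertion is made in a gap with $\ell\le CA$ and $u\le CB$;
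- **(c)** at most $CxA$ consecutive rounds pass without closing the left side, and at most $CyB$ without closing the right side.

These properties persist if $A$ and $B$ are increased. They imply that, just after any insertion, every marker satisfies
$$U\le(C+1)(xA+B),\qquad L\le(C+1)(yB+A).\tag{2.3}$$
Indeed, in the last round in which the marker was new or lay to the right of the cursor, it had $U\le CB+1$. The left side has not been closed since then, so at most $CxA$ rounds have passed. The bound on $L$ is symmetric.

Such a strategy can be *nested* in a gap of a larger game, with coordinates at most $(\ell_0,u_0)$. Call *old* the markers of the larger game that were present at the start or were removed by the nested closings. Call the others *inner*, and use primes for quantities of the nested game. By induction on the moves, old markers on the left have $L\le\ell_0+\lambda'$ and inner markers have $L\le\ell_0+\lambda'+L'$. The same holds for $U$. Hence an inner gap has coordinates at most
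$$(\ell_0+\lambda'+\ell',\ u_0+\mu'+u').\tag{2.4}$$
In particular, an $(x,y,A,B)$-strategy against $k$ markers yields, after $n$ rounds of the original game, a gap with
$$\ell\le C(n/x+A),\qquad u\le C(n/y+B).\tag{2.5}$$

**Lemma 2.6.** *For all prices, there are an $(x,y,1,1)$-strategy against one marker and an $(x,y,\sqrt{xy},\sqrt{xy})$-strategy against two markers, with absolute constants.*

*Proof.* Against one marker, Nature always inserts in a gap with $\ell+u\le1$. The marker that is kept then has $L=1$ or $U=1$, so such a gap exists again. She closes the left side every $x$ rounds and the right side every $y$ rounds.

Against two markers, assume by symmetry that $x\le y$. Put $m=\lceil\sqrt{xy}\rceil$, so that $x\le m\le y$. Nature repeats the following two phases.

*Phase 1* lasts $m^2$ rounds. A *run to the right* consists of $m$ insertions, after each of which the cursor moves just to the right of the new point. It adds at most $m$ to $\ell$ and nothing to $u$. Runs to the left are symmetric. When no run is in progress, Nature acts as follows.

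- If no marker lies to the left of the cursor, she starts a run to the right.
- Otherwise, if none lies to its right, she starts a run to the left.
- Otherwise she inserts one point. If it is deleted, the cursor stays. If it is kept, it is the first or the last marker, and the cursor moves to the end gap next to it.

This last move makes one coordinate zero and adds at most one to the other. It is followed by a run, so it occurs at most $m$ times. Hence $\ell,u\le2m$ throughout the phase. Nature also closes the left side every $xm$ rounds and at the end of the phase. Each closing adds at most $2xm\le2m^2$ to $x\lambda$.

*Phase 2* lasts at most $ym$ rounds. Nature nests the one-marker strategy at the cursor, and closes the left side whenever it does. As long as an old marker remains on the right, at most one inner marker is kept, so this is legitimate. By (2.4), the cursor has $\ell=O(1)$ and $u=O(m)$.

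If no old marker remains on the right, Nature moves to the last gap, closes both sides and ends the phase. There $u=0$, and $\ell=O(y)$ by (2.3). The cost is $O(xy)$, which is of the order of the length of Phase 1. Otherwise she closes both sides after $ym$ rounds, at cost $O(ym)$.

This proves (a) and (b). The left side is closed at least every $xm$ rounds and the right side at least every $m^2+ym\le2ym$ rounds, which is (c). ∎

The next lemma is the main step. Nature's potential is convex, so that a side whose coordinate is small is cheap to refill. When the Statistician gives up all old markers on one side, the potential of that side is released and pays for a move to the end gap.

**Lemma 2.7.** *Suppose that for all prices $x'\le x$ and $y'\le y$ there is an $(x',y',A(x',y'),B(x',y'))$-strategy against $k$ markers with constant $C$, where $A$ and $B$ are nondecreasing in each argument. With sums over powers of two, put*
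$$\Sigma_1=\sum_{x'\le x}\Big(A(x',y)+\frac{B(x',y)}{x'}\Big),\qquad \Sigma_2=\sum_{y'\le y}\Big(B(x,y')+\frac{A(x,y')}{y'}\Big).$$
*Then there exist, with constants depending only on $C$:*

(i) *an $(x,y,y\Sigma_1,B(x,y))$-strategy, and symmetrically an $(x,y,A(x,y),x\Sigma_2)$-strategy, against $k+1$ markers;*

(ii) *an $(x,y,y(\Sigma_1+\Sigma_2),x(\Sigma_1+\Sigma_2))$-strategy against $k+2$ markers.*

*Proof.* We treat together the first strategy of (i), with $\Sigma=\Sigma_1$, and that of (ii), with $\Sigma=\Sigma_1+\Sigma_2$. Let $D=12C$ and
$$d(x')=Dy\big(A(x',y)+B(x',y)/x'\big).$$
Let $\phi$ be the continuous piecewise linear function on $[0,\infty)$ with $\phi(0)=0$ and successive slopes $1,2,4,\dots,x$, where the piece of slope $x'<x$ has length $d(2x')$. Slopes are taken to the right. If the slope at $\ell$ is $x'$, then:

- **(P1)** $x\ell\le\phi(\ell)+Dxy\Sigma_1$;
- **(P2)** $\phi(\ell)\ge\frac D2\,y\big(x'A(x',y)+B(x',y)\big)$ if $x'\ge2$;
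- **(P3)** the slope is at most $2x'$ on $[\ell,\ell+d(x')/4)$.

Here (P2) counts the contribution of the preceding piece, and (P3) follows from $d(4x')\ge d(x')/4$. In case (ii), define $\psi$ in the same way with the two sides exchanged. In case (i), let $\psi(u)=yu$.

The play is divided into *periods*, and each period into *episodes*. Between episodes Nature holds two numbers $(\ell,u)$, both zero at the start of a period. In case (ii), they bound the coordinates of the cursor. In case (i), she closes the right side at the end of each episode and whenever a nested strategy does so. Then $\ell$ bounds the first coordinate of the cursor, and $u$ bounds the amount added to $\mu$ during the period. In both cases the numbers are updated by (2.4).

Let $x'$ and $y'$ be the slopes of $\phi$ at $\ell$ and of $\psi$ at $u$. We show that an episode increases $\Phi=\phi(\ell)+\psi(u)$ by at most $6C$ times its length.

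If $x'=1$, the episode consists of one insertion, after which the cursor moves just to the right of the new point. Then $\ell$ increases by one and $\Phi$ by at most two. In case (ii), the symmetric move is used if $x'>1=y'$.

Otherwise, write $A'=A(x',y')$, $B'=B(x',y')$ and $H=x'A'+y'B'$. Nature nests the $(x',y',A',B')$-strategy at the cursor for $\lceil H\rceil$ rounds. She interrupts it as soon as the Statistician's deletions leave no old marker on the left or, in case (ii), no old marker on the right. Until then at most $k$ inner markers are kept, so the nested strategy applies. By (a) and (b), its cursor satisfies
$$x'(\lambda'+\ell')+y'(\mu'+u')\le3CH.$$
Since $H/x'\le d(x')/D$, we get $\lambda'+\ell'\le d(x')/4$. The analogous bound holds on the right in case (ii). By (P3), an uninterrupted episode therefore increases $\Phi$ by at most $6CH$.

Suppose that the episode is interrupted in its round $\tau$ because no old marker remains on the left. Nature moves the cursor to the first gap. The number $\ell$ becomes $0$. By (2.3) and (2.4), the number $u$ can be replaced by
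$$u+\mu'+(C+1)(x'A'+B').$$
All slopes of $\psi$ are at most $y$. Using (P3) for the increment $\mu'$ and (P2) for $\phi(\ell)$, the change in $\Phi$ is at most
$$-\phi(\ell)+2y'\mu'+(C+1)y(x'A'+B')\le2y'\mu'\le2C\tau .$$
An interruption on the right is symmetric.

Thus $\Phi\le6C\tau$ at the end of each episode, where $\tau$ now denotes the time since the start of the period. The period ends with the first episode at whose end $\tau\ge xy\Sigma$, and both sides are then closed. Since $H\le xy\Sigma$, a period lasts at most $3xy\Sigma$ rounds. By (P1), it adds at most $6C\tau+Dxy\Sigma\le18C\tau$ to $x\lambda+y\mu$.

Property (P1) also gives $\ell=O(y\Sigma)$ at the start of each episode, and within an episode the first coordinate grows by at most $d(x')\le Dy\Sigma$. The same argument applies to the right side in case (ii). This proves (a), (b) and (c) in that case.

In case (i), the right side is handled by the nested strategies, which have the same price $y$ and satisfy $B'\le B(x,y)$. They supply (b) and (c) for that side, and (a) at times inside an episode. ∎

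### 2.3. Strategies for the Statistician

For a marker $X$, let $p(X)$ be $L(X)$ minus the $L$ of its left neighbour, and let $q(X)$ be $U(X)$ minus the $U$ of its right neighbour. In these variables the game is simple. An insertion creates a marker with $p=q=1$ and changes nothing else. Deleting $X$ adds $p(X)$ to the $p$ of its right neighbour and $q(X)$ to the $q$ of its left neighbour. Also $L\ge p$ and $U\ge q$.

Let $x,y\ge1$ be real numbers. An *$(x,y,Q,P,H)$-procedure* with $k$ markers is a strategy for the Statistician which may, at most once per round, *export* a marker. An exported marker leaves the list without changing any other $p$ or $q$. The rules are as follows.

- The first marker may be exported to the left if $q\ge Q$ and $p\ge Q/x$. This earns the credit $\min(xp,H)$.
- The last marker may be exported to the right if $p\ge P$ and $q\ge P/y$. This earns the credit $\min(yq,H)$.

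At most $k$ markers remain after each round. We require a constant $C$ such that, at all times, the number of insertions is at most $C(H+\text{total credit})$. A procedure remains valid if $P$ is decreased.

If $Q=P=H=V$, the first export occurs within $CV+1$ rounds, and the exported marker satisfies
$$L\ge V/x,\qquad U\ge V/y.\tag{2.6}$$

Keeping the leftmost point increases its $q$ by one in each round. Exporting it once $q\ge x$ gives an $(x,y,x,\infty,x)$-procedure with one marker, which we call *basic*.

Each further marker collects the exports of the preceding ones, as in the merging schemes of [3] and the hierarchy of [11]. Letting the price double from stage to stage gains a factor $S$ in the next lemma. This is the source of the logarithms.

**Lemma 2.8.** *Let $S\ge1$ be an integer and $w\ge1$, and let $x_s=2^{s-S}x\ge1$ for $1\le s\le S$. Suppose that for each $s$ there is an $(x_s,y,Q_s,P,H_s)$-procedure with $k$ markers and constant $C$, where*
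$$H_s\le x_sw\le yQ_s .$$
*Put $Q^+=xwS$ and $P^+=\min(P,x_1w)$. Then there is an $(x,y,Q^+,P^+,Q^+)$-procedure with $k+1$ markers, whose constant depends only on $C$.*

*Proof.* The procedure works in cycles, each starting from the empty list. It keeps one marker $X$, initially absent, to the left of all the others.

In stage $s=1,\dots,S$, it runs the $s$-th procedure on the points that fall to the right of $X$, or on all points while $X$ is absent. Right exports are passed on, and their credits do not decrease because $H_s\le Q^+$. A left export becomes the new $X$. The former $X$ is deleted, so its $p$ is inherited. The stage ends when the values $p$ of its left exports add up to at least $w$, and all markers except $X$ are then deleted.

After stage $S$ we have $p(X)\ge wS=Q^+/x$. The procedure then waits, deleting every new point, until $q(X)\ge Q^+$. It exports $X$ to the left and ends the cycle.

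Throughout the cycle, a point that falls to the left of $X$ is deleted, which adds one to $p(X)$. As soon as at least $P^+$ such points have occurred, the procedure deletes the other markers, exports $X$ to the right and ends the cycle.

To check this last export, let $s$ be the last stage reached. The marker $X$ was produced in stage $s$ or $s-1$, so
$$yq(X)\ge\max(x_1w,\ x_sw/2).\tag{2.7}$$
Hence $q(X)\ge P^+/y$. Since also $p(X)\ge P^+$, the export is allowed.

It remains to count insertions. Let $R$ be the credit of the exports passed on during the cycle. The left credits in stage $s'$ total at most $x_{s'}w+H_{s'}$. So the inner procedures receive at most
$$CR+C\sum_{s'\le s}3x_{s'}w\le CR+6Cx_sw$$
points. At most $P^++1\le2x_1w$ points fall to the left of $X$. During the wait, at most $2\min(q(X),Q^+)$ points fall to its right.

The export of $X$ earns $Q^+$ if it is to the left, and $\min(yq(X),Q^+)$ if it is to the right. By (2.7), in both cases this credit is at least $x_sw/2$ and at least $\min(q(X),Q^+)$. So a completed cycle has length at most a constant times its credit. An unfinished cycle has length $O(R+Q^+)$. ∎

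Taking $S=1$, and exchanging the two sides for the second rule, we see that one more marker permits either of the changes
$$(Q,P,H)\longrightarrow(V,\min(P,V),V)\qquad\text{if }\max(H,x)\le V\le yQ,\tag{2.8}$$
$$(Q,P,H)\longrightarrow(\min(Q,V),V,V)\qquad\text{if }\max(H,y)\le V\le xP.\tag{2.9}$$

### 2.4. Proofs of the theorems

By Lemma 2.5, a gap as in (2.5) gives an impossibility result, and a marker as in (2.6) gives a construction. The constants of all strategies and procedures below depend only on the number of markers.

*Proof of Theorem 2.3.* Let $i=\lceil\alpha/(1-\beta)\rceil$ and $i'=\lceil\beta/(1-\alpha)\rceil$.

*Construction.* Take $x=n^{1-\alpha}$, $y=n^{1-\beta}$ and $V=c_1n$, with $c_1$ small. Then $xy^i\ge V$ and $yx^{i'}\ge V$. Applying (2.8) to the basic procedure gives $Q=P=H=\min(xy,V)$ with two markers.

Now arrange the numbers $\min(xy^\nu,V)$, $2\le\nu\le i$, and $\min(yx^\nu,V)$, $2\le\nu\le i'$, in nondecreasing order. Use them in turn as targets, with (2.8) for the first family and (2.9) for the second. Each target is at least the current $H=\max(Q,P)$, so the step is allowed and leaves the other threshold unchanged. We end with $Q=P=H=V$ and $i+i'$ markers, and (2.6) gives the result.

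*Impossibility.* Let $S=1+\log_2\max(x,y)$. We claim that for all integers $\nu,\nu'\ge0$, all prices not exceeding $\max(x,y)$ admit an $(x,y,y^\nu S^k,x^{\nu'}S^k)$-strategy against $k=\nu+\nu'+1$ markers, with $S$ held fixed.

For $k=1$ this is Lemma 2.6. For $k>1$ we may assume by symmetry that $\nu\ge1$, and that either $\nu'=0$ or $x^{\nu'-1}\le y^{\nu-1}$. Apply Lemma 2.7(i) to the strategies for $(\nu-1,\nu')$. We have $\Sigma_1\le2y^{\nu-1}S^k$, which proves the claim.

Take $\nu=i-1$ and $\nu'=i'-1$. Then $k=\kappa-1$, $\nu(1-\beta)<\alpha$ and $\nu'(1-\alpha)<\beta$. Choose $x\asymp n^{1-\alpha+2\delta}$ and $y\asymp n^{1-\beta+2\delta}$. For small $\delta$, (2.5) gives a gap with $\ell=o(n^{\alpha-\delta})$ and $u=o(n^{\beta-\delta})$. ∎

*Proof of Theorem 2.2.*

*Upper bounds.* Let $\rho\ge2$ be a power of two, and consider prices $x,y\le\rho$.

Against $2j$ markers there is an $(x,y,m,m)$-strategy with $m=\rho^{j-1}\sqrt{xy}$. For $j=1$ this is Lemma 2.6. The induction step is Lemma 2.7(ii), where the sums are geometric and $\Sigma_1+\Sigma_2=O(m)$. Taking $x=y=\rho\asymp n^{1/(j+1)}$ in (2.5) gives
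$$a_{2j}(n)=O(n/\rho+\rho^j)=O(n^{j/(j+1)}).$$

Against $2j+1$ markers there is an $(x,y,m,m)$-strategy with $m=(\rho S)^j$, where $S=1+\log_2\rho$. For $j=0$ this is Lemma 2.6, and the induction step is again Lemma 2.7(ii), now with $\Sigma_1+\Sigma_2\le4Sm$. Taking $x=y=\rho$ with $\rho S\asymp(n\log n)^{1/(j+1)}$ gives
$$a_{2j+1}(n)=O\big(n/\rho+(\rho S)^j\big)=O\big((n\log n)^{j/(j+1)}\big).$$

*Lower bounds.* For $k=2j$, apply Theorem 2.3 with $\alpha=\beta=j/(j+1)$.

For $k=2j+1$, let $\rho$ be large and put
$$S=\Big\lfloor\frac{\log_2\rho}{2j^2}\Big\rfloor,\qquad M=\rho S,\qquad \xi=\rho\,2^{-jS}.$$
Then $\xi^\nu\ge\rho^{\nu-1/2}$ for $1\le\nu\le j$. We claim that, for $1\le\nu\le j$ and $\xi2^{\nu S}\le x\le\rho$, there is an
$$(x,\ \rho,\ xM^\nu,\ \rho\xi^\nu,\ xM^\nu)\text{-procedure with $2\nu$ markers.}$$
For $\nu=1$, apply Lemma 2.8 to the basic procedures with $w=\rho$.

Suppose that the claim holds for some $\nu<j$. For large $\rho$ we have $\xi^{\nu+1}\ge M^\nu$, so
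$$xM^\nu\le\rho\xi^{\nu+1}\le x\rho\xi^\nu .$$
By (2.9), one more marker raises $P$ and $H$ to $\rho\xi^{\nu+1}$ and leaves $Q=xM^\nu$ unchanged. Now apply Lemma 2.8 to these procedures with $w=\rho M^\nu$. Its hypothesis reads
$$\rho\xi^{\nu+1}\le x_s\rho M^\nu\le\rho\,x_sM^\nu,$$
and it holds because $\xi\le x_s$ and $\xi\le M$. We obtain $Q^+=xM^{\nu+1}$ and $P^+=\rho\xi^{\nu+1}$, which proves the claim.

Finally, take $\nu=j$ and $x=\rho$. Since $\rho\xi^j\ge M^j$, rule (2.9) applies with $V=\rho M^j$. It gives $Q=P=H=V$ with $2j+1$ markers. By (2.6), a marker with $L,U\ge M^j$ appears within $O(\rho M^j)$ rounds. Choose $\rho$ so that $\rho M^j$ is of the order of a small multiple of $n$. Then $M^{j+1}\asymp n\log n$, as required. ∎

*Proof of Theorem 2.4.*

*Impossibility.* Put $S_x=1+\log_2x$ and $S_y=1+\log_2y$. Applying the second form of Lemma 2.7(i) to the one-marker strategy gives an $(x',y',1,2x'S_y)$-strategy against two markers, for all $x'\le x$ and $y'\le y$.

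Now apply the first form $k-2$ times. Each application leaves $B$ unchanged and multiplies $A$ by at most $3yS_yS_x$. By (2.5), against $k$ markers Nature obtains a gap with
$$\ell\le C\big(n/x+(3yS_yS_x)^{k-2}\big),\qquad u\le C(n/y+2xS_y),$$
where $C$ depends only on $k$. Choose first a large constant $y$, and then $x$ of the order of a small multiple of $n$. This gives $u\le\varepsilon n/2$ and $\ell=O((\log n)^{k-2})$.

*Construction.* Let $y=1$ and $S=\lfloor(\log_2n)/(4k)\rfloor$. For $0\le\nu\le k-2$ and $x\ge2^{\nu S}\sqrt n$, there is an $(x,1,xS^\nu,\sqrt n,xS^\nu)$-procedure with $\nu+1$ markers. This follows by induction from the basic procedure, using Lemma 2.8 with $w=S^\nu$.

Take $\nu=k-2$, $V=c_1n$ with $c_1$ small, and $x=V/S^{k-2}$. Since $V\le x\sqrt n$, rule (2.9) gives $Q=P=H=V$ with $k$ markers. By (2.6), a marker with $L\ge S^{k-2}$ and $U\ge c_1n$ appears within $n$ rounds. ∎

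**Remark 2.9.**

- The upper bound of Theorem 2.2 also applies to the replacement breakdown point [5], at *every* sample, of any recursion that is scale equivariant and nondecreasing in each $Y_i$. Suppose that replacing $a$ entries of one sample $Y^0$ keeps the estimate in a compact subset of $(0,\infty)$. Put $v=Y_{(n-a)}/\min_iY_i^0$. The sample $\max(Y,vY^0)$ dominates $Y$ and differs from $vY^0$ in at most $a$ places. This gives the upper inequality of (1.2) for $(a,a)$, and the lower one is symmetric.
- If $n$ is not known in advance, one more register suffices. Run the construction on blocks of lengths $1,2,4,\dots$ and keep the result of the last completed block.

## 3. Application to relative regression

Table 1 lists the first cases of Theorems 2.2 and 2.4. For comparison, the remedian with base $3$ tolerates about $n^{\log2/\log3}\approx n^{0.631}$ outliers with logarithmic storage. Four registers already do better.

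**Table 1.** Exact order of the best tolerance under [A1] and [A2].

| Registers $k$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|
| Outliers on both sides | $n^{1/2}$ | $(n\log n)^{1/2}$ | $n^{2/3}$ | $(n\log n)^{2/3}$ |
| Small outliers, with $\varepsilon_kn$ large ones | $1$ | $\log n$ | $(\log n)^2$ | $(\log n)^3$ |

We now show that, for responses with a bounded relative range, the best order of tolerance is compatible with the rate of convergence in [12]. Here $n$ is again the full sample size, and $f$ is the density of $T$.

**[A3]** The pairs $(T_i,Y_i)$ are i.i.d. The functions $f$, $r_1$ and $r_2$ are twice continuously differentiable near $t$, and $f(t)>c_0$ for a known $c_0>0$.

**[A4]** $K$ is a bounded symmetric density supported on $[-1,1]$. The bandwidth $h=h_n$ satisfies $h\to0$ and $nh/\log n\to\infty$.

**[A5]** For $T$ near $t$, we have $\theta\le Y\le\Lambda\theta$ almost surely, where $\Lambda$ is known and $\theta>0$ is unknown.

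An adversary who sees the whole sample replaces at most $m_n$ responses by arbitrary positive values. Fix $k\ge3$ and put $N=\lfloor c_0nh\rfloor$. Apply the construction of Theorem 2.2 to the first $N$ responses with $i\le n/2$ and $|T_i-t|\le h$. Call its output $\pi$ and its tolerance $(a,a)$, so that $a\asymp a_k(N)$. Define
$$\widetilde r_n(t)=\frac{\sum_{n/2<i\le n}v_iY_i^{-1}}{\sum_{n/2<i\le n}v_iY_i^{-2}},\qquad v_i=K\Big(\frac{t-T_i}{h}\Big)\mathbf 1\{\pi/\Lambda\le Y_i\le\Lambda\pi\}.$$
Set $\widetilde r_n(t)=\pi$ if all $v_i$ vanish, and $\widetilde r_n(t)=1$ if fewer than $N$ responses were available.

The second half of the sample needs only $\pi$ and two sums, so $k$ registers suffice in all. Whenever $\pi$ is defined, $\widetilde r_n(t)$ lies in $[\pi/\Lambda,\Lambda\pi]$. It therefore tolerates $(a,a)$ among the responses in the window, without any assumption on their distribution.

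**Corollary 3.1.** *Under [A3]–[A5], if $m_n\le a$, then*
$$\widetilde r_n(t)-r(t)=O(h^2)+O\Big(\frac{m_n}{nh}\Big)+O_{a.co.}\Big(\sqrt{\frac{\log n}{nh}}\Big).$$
*In particular, for $k=3$ and $h=(\log n/n)^{1/5}$, the almost complete rate $(\log n/n)^{2/5}$ holds in the presence of $c\sqrt{nh\log n}$ outliers of arbitrary size, for some $c>0$.*

*Proof.* The number of indices $i\le n/2$ in the window is binomial, with mean $nhf(t)(1+o(1))$. It is at least $N$ except with probability $e^{-c'nh}$, which is summable.

On that event, at least $a+1$ of the $N$ responses are at most $\pi$, and at least $a+1$ are at least $\pi$. Hence $\pi\in[\theta,\Lambda\theta]$. Every uncorrupted response in the window thus passes the test in $v_i$, and every corrupted response that passes it is at least $\theta/\Lambda$.

Divide the two sums by $\lceil n/2\rceil h$. They differ by $O(m_n/(nh))$ from the usual kernel estimators of $f(t)r_1(t)$ and $f(t)r_2(t)$, computed from the uncorrupted second half. These estimators have bias $O(h^2)$ by Taylor's formula. Their summands are bounded, with variance $O(h)$, so Bernstein's inequality gives deviations $O_{a.co.}(\sqrt{\log n/(nh)})$.

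Since $f(t)r_2(t)>0$ and $m_n\le a=o(nh)$, the bound passes to the ratio. The last statement follows from $a_3(N)\asymp\sqrt{nh\log n}$. ∎

## 4. Conclusion

The one-sided resistance of the recursive relative regression predictor reflects a general constraint. Among deterministic recursions with o-minimal updates and a fixed number $k\ge2$ of registers, protection against a positive fraction of large outliers leaves room for only $O((\log n)^{k-2})$ small ones in the worst case. When both sides are protected equally, each pair of registers improves the exponent of $n$, and an unpaired register gains a power of $\log n$. Explicit comparison rules attain these orders when $n$ is known. We have not determined the leading constants, nor whether the extra register used for unknown $n$ is necessary.

## References

1. Amiri, A. (2010). Rates of almost sure convergence of families of recursive kernel estimators. Annales de l'ISUP, 54(3), 3–24.
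2. Basu, S. (2010). Combinatorial complexity in o-minimal geometry. Proc. London Math. Soc., 100(2), 405–428. arXiv:math/0612050.
3. Bentley, J. L. & Saxe, J. B. (1980). Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms, 1(4), 301–358.
4. Cormode, G. & Veselý, P. (2020). A tight lower bound for comparison-based quantile summaries. Proc. PODS 2020, 81–93. arXiv:1905.03838.
5. Donoho, D. L. & Huber, P. J. (1983). The notion of breakdown point. In A Festschrift for Erich L. Lehmann, Wadsworth, 157–184.
6. van den Dries, L., Macintyre, A. & Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. Ann. of Math., 140(1), 183–205.
7. Greenwald, M. & Khanna, S. (2001). Space-efficient online computation of quantile summaries. Proc. SIGMOD 2001, 58–66.
8. Gupta, M., Singhal, M. & Wu, H. (2024). Optimal quantile estimation: beyond the comparison model. arXiv:2404.03847.
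9. Hodges, J. L. (1967). Efficiency in normal samples and tolerance of extreme values for some estimates of location. Proc. Fifth Berkeley Symp. Math. Statist. Probab., 1, 163–186.
10. Jones, M. C., Park, H., Shin, K., Vines, S. & Jeong, S. (2008). Relative error prediction via kernel regression smoothers. J. Statist. Plann. Inference, 138, 2887–2898.
11. Lenz, T. (2006). Deterministic splitter finding in a stream with constant storage and guarantees. Proc. ISAAC 2006, Lecture Notes in Computer Science 4288, 26–35.
12. Lessak, R., Mezhoud, K. A. & Mohdeb, Z. (2025). Study of recursive relative regression predictor. Gulf Journal of Mathematics, 20(1), 391–404.
13. McGregor, A. & Valiant, P. (2012). The shifting sands algorithm. Proc. SODA 2012, 453–458.
14. Moran, S., Snir, M. & Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. J. ACM, 32(4), 938–949.
15. Munro, J. I. & Paterson, M. S. (1980). Selection and sorting with limited storage. Theoret. Comput. Sci., 12(3), 315–323.
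16. Park, H. & Stefanski, L. A. (1998). Relative-error prediction. Statist. Probab. Lett., 40(3), 227–236.
17. Rousseeuw, P. J. & Bassett, G. W. (1990). The remedian: a robust averaging method for large data sets. J. Amer. Statist. Assoc., 85(409), 97–104.
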